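# How Many Sample Moments Can a Mutual Information Estimator Use?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mutual information estimator of Alghamdi and Calmon is computed from the first $2n$ moments of $m$ samples. For light-tailed data, it is known to be consistent when first $m$ and then $n$ tend to infinity. We determine how $n$ may grow with $m$. For continuous positive densities on an interval, the estimator overshoots by an amount of order $n^4/m^3$, up to a vanishing term, so consistency ends exactly at $n\asymp m^{3/4}$. For $a\ge2$, it is consistent for all densities with finite entropy and finite $a$-th moment if and only if $(m/\log m)^{1/a}=O(n)$ and $n=o((m/\log m)^{1/2})$. In particular, the population moments need not determine the distribution, or even exist beyond order $a$.**

## I. Introduction

The I-MMSE relation [3] writes mutual information as an integral of minimum mean-squared errors (MMSEs) over all signal-to-noise ratios. Alghamdi and Calmon [1] turned it into an estimator $\widehat I_n$ by two substitutions: the MMSE is replaced by the error of the best polynomial of degree $n$ (the PMMSE), and moments are replaced by the moments of $m$ samples. The estimator is affine invariant, and $n$ is its only tuning parameter.

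The consistency results of [1], and of its extended version [2], hold $n$ fixed while $m$ grows. When $Y$ has a moment generating function and finite entropy, they give
$$I(X;Y)=\lim_{n\to\infty}\lim_{m\to\infty}\widehat I_n. \tag{1}$$
A fixed degree leaves a bias in general, and (1) does not say how to remove it. We ask which sequences $n=n_m$ make the estimator consistent.

We give two answers. First, for continuous positive densities on an interval,
$$c\,\frac{n^4}{m^3}-o_P(1)\le \widehat I_n-I(X;Y)\le C\,\frac{n^4}{m^3}+o_P(1). \tag{2}$$
Second, for $a\ge 2$, consistency holds for every density with finite entropy and $\mathbb E|Y|^a<\infty$ exactly when
$$\Big(\frac m{\log m}\Big)^{1/a}=O(n)\quad\text{and}\quad n=o\bigg(\Big(\frac m{\log m}\Big)^{1/2}\bigg). \tag{3}$$
For example, $n=\lceil m^{0.4}\rceil$ works whenever the third moment is finite. Both results also hold for the entropy estimator of [2], with the sign of the error in (2) reversed.

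The closest earlier work on growing degrees concerns polynomial least squares. Under uniform random sampling, its stability threshold is $n\asymp\sqrt m$ up to logarithms [4], [5]. Similarly, a polynomial bounded at $m$ equispaced points can reach $e^{cn^2/m}$ between them [6], although only near the endpoints [7]. An analysis based on stability therefore stops near $\sqrt m$, whereas by (2) the estimator remains consistent far into the unstable regime. Our proof of (2) borrows Rakhmanov's constrained equilibrium measure [7], [8], and the device of moving Chebyshev zeros onto sample points, as used by Adcock, Platte, and Shadrin [9].

Section II fixes notation and recalls the estimator. Section III splits its error into an overfitting part and an underfitting part. Sections IV and V state (2) and (3) precisely. The proofs are in the appendices.

## II. Preliminaries

### A. Notation and Assumptions

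We write $\mathcal P_n$ for the real polynomials of degree at most $n$, where $n\ge1$, and set $\log_+=\max(\log,0)$. The variable $N\sim\mathcal N(0,1)$ is independent of everything else.

Throughout, $X$ takes finitely many values, each with positive probability. The variable $Y$ has law $\mu$, density $f$, finite variance, and finite differential entropy $h(Y)$. The variable $Y_x$, distributed as $Y$ given $X=x$, has a density $f_x\le f/P_X(x)$ and inherits these properties.

The sample $(x_i,y_i)_{i\le m}$ is i.i.d., and $\widehat Y$ has the empirical law $\widehat\mu$ of the $y_i$. Expectations involving $\widehat Y$ are conditional on the sample. Limits are taken along sequences of pairs $(m,n)$ with $m\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ do not depend on $m$ or $n$.

Given the labels, the $m_x$ points of class $x$ are i.i.d. with density $f_x$, and $m_x/m\to P_X(x)$. Results for the pooled sample therefore apply to each class. A subscript $x$ marks the corresponding quantities.

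### B. The Estimator

Let $\mathrm{pmmse}_n(Z|Z')=\min_{p\in\mathcal P_n}\mathbb E(Z-p(Z'))^2$. Following [2], set
$$h_n(Z)=\frac12\int_0^\infty \mathrm{pmmse}_n(Z|\sqrt tZ+N)-\frac1{2\pi e+t}\,dt. \tag{4}$$
This is nonincreasing in $n$, and $h_1(Z)=\frac12\log(2\pi e\operatorname{Var}Z)$. With the MMSE in place of the PMMSE, the integral equals $h(Z)$ for every $Z$ with a density and finite variance [3].

The estimators are $\widehat h_n=h_n(\widehat Y)$ and
$$\widehat I_n=\widehat h_n-\sum_x\frac{m_x}m\,\widehat h_{n,x}. \tag{5}$$
As in [1, Def. 4], classes with $m_x\le n$ are discarded first. We put $\widehat I_n=0$ if no class remains. When $n=o(m)$, w.h.p. nothing is discarded. All computations are assumed exact.

## III. Overfitting and Underfitting

### A. The Recoverable Noise

It is convenient to estimate the noise instead of the signal.

**Definition 1.** For $\sigma>0$, let
$$\widehat\kappa(\sigma)=1-\min_{p\in\mathcal P_n}\mathbb E\big(N-p(\widehat Y+\sigma N)\big)^2,\qquad \kappa(\sigma)=1-\mathrm{mmse}(N|Y+\sigma N). \tag{6}$$

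Both quantities lie in $[0,1]$. At $t=\sigma^{-2}$, the PMMSE of $\widehat Y$ is $\sigma^2(1-\widehat\kappa)$ and the MMSE of $Y$ is $\sigma^2(1-\kappa)$. Hence
$$\widehat h_n-h(Y)=\Delta_--\Delta_+,\qquad \Delta_\pm:=\int_0^\infty(\widehat\kappa-\kappa)_\pm\frac{d\sigma}\sigma. \tag{7}$$
We call $\Delta_+$ the overfitting error and $\Delta_-$ the underfitting error. Finiteness of $h(Y)$ and comparison with constant estimators give
$$\int_0^1\kappa\,\frac{d\sigma}\sigma<\infty,\qquad 1-\kappa\le\frac{\operatorname{Var}Y}{\sigma^2},\qquad 1-\widehat\kappa\le\frac{\operatorname{Var}\widehat Y}{\sigma^2}. \tag{8}$$
Similarly,
$$\widehat I_n=\int_0^\infty\widehat\iota\,\frac{d\sigma}\sigma,\qquad \widehat\iota:=\sum_x\frac{m_x}m\widehat\kappa_x-\widehat\kappa\ge0. \tag{9}$$
The inequality holds because fitting each class separately cannot increase the error. Likewise, $I(X;Y)=\int_0^\infty\iota\,d\sigma/\sigma$ with $\iota=\sum_xP_X(x)\kappa_x-\kappa\ge0$.

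### B. General Bounds

The following three lemmas are proved in Appendix A. The first limits overfitting at any one noise level.

**Lemma 1.** *If $n\le m$, then $\sup_\sigma(\widehat\kappa-\kappa)_+=O_P(\sqrt{n/m}\,\log m)$. For any deterministic sequence $\sigma_0\le1$,*
$$\int_{\sigma_0}^\infty(\widehat\kappa-\kappa)_+\frac{d\sigma}\sigma=O_P\Big(\sqrt{n/m}\,\log m\,\log\frac m{\sigma_0}\Big). \tag{10}$$

At very small $\sigma$, a polynomial recovers the noise around $y_i$ by having a tiny value and a huge slope there. This leads to the quantities
$$D_i=\sup\{|q'(y_i)|\ ;\ q\in\mathcal P_n,\ \max_j|q(y_j)|\le1\}.$$

**Lemma 2.** *If $n<m$, then $\widehat\kappa(\sigma)\le\frac1m\sum_i\min\{1,2\sqrt m\,\sigma D_i\}$.*

**Lemma 3.** *Let $n\le m$, $P\in\mathcal P_n$, $S\subset\{1,\dots,m\}$, and $H\ge1$. Suppose that*

- *$P(y_i)=0$ and $P'(y_i)=1$ for $i\in S$,*
- *$|P(y_i)|\le\eta_0$ and $|P'(y_i)|\le\eta_1$ for $i\notin S$,*
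- *$|P(z)|\le H$ for all complex $z$ within $m^{-2}$ of a sample point.*

*Then $\widehat\kappa(\sigma)\ge |S|/m-3(\eta_0/\sigma+\eta_1+2Hm^5\sigma)$.*

The next two results, proved in Appendices B and C, need only the standing assumptions on $f$.

**Proposition 1.** *If $n^2\log m=o(m)$, then $\Delta_+\to0$ in probability.*

**Proposition 2.** *If $n\to\infty$ and*
$$m\,\mathbb E\log_+(s|Y|/n)=o(\log n)\quad\text{for every }s>0, \tag{11}$$
*then $\Delta_-\to0$ in probability. In particular, this holds for bounded $Y$ whenever $n\to\infty$.*

## IV. Densities on an Interval

**Theorem 1.** *Let $X$ be nonconstant. Suppose that all the $f_x$ are continuous and positive on the same compact interval and vanish outside it. There are $c,C>0$, depending only on the law of $(X,Y)$, such that whenever $n\to\infty$ and $n=o(m)$, both $\widehat I_n-I(X;Y)$ and $h(Y)-\widehat h_n$ lie between*
$$c\,n^4/m^3-o_P(1)\quad\text{and}\quad C\,n^4/m^3+o_P(1).$$
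*In this range, each estimator is therefore consistent if and only if $n=o(m^{3/4})$.*

The theorem covers the independence experiment in [1, Sec. VI], where $X$ is Bernoulli and $Y$ is uniform. We do not determine the optimal constants.

The exponent has a simple explanation. Near each endpoint, polynomials can recover the noise at about $K=n^2/m$ sample points, for $\log(1/\sigma)$ up to order $K$. These points have mass $K/m$, so they contribute $K^2/m$ to (7).

The next two propositions make this precise. By affine invariance, we take the interval to be $[0,1]$. They and Theorem 1 are proved in Appendix D.

**Proposition 3.** *Let $m^{1/3}\le n=o(m)$ and $\rho=0.99\,m\min\{f(0),f(1)\}$. W.h.p., for all $i$,*
$$\log D_i\le (1+o(1))\frac{n^2}{2\rho}\,\mathbf 1\Big\{\min(y_i,1-y_i)\le \frac{n^2}{\rho^2}\Big\}+C\log^3m.$$

**Proposition 4.** *Let $m^{2/3}\le n=o(m)$ and $K=n^2/(mf(0))$. W.h.p., $\widehat\kappa(\sigma)\ge cK/m$ for all $\sigma\in J:=[e^{-0.265K},e^{-0.26K}]$.*

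The numerical constants rule out cancellation in (5). They provide a range of $\sigma$ in which one class overfits and the pooled sample does not.

## V. The Window of Consistency

**Theorem 2.** *Let $a\ge2$, and let $n=n_m$ be any sequence of positive integers. Under the assumptions of Section II-A, the following are equivalent.*

1. *$\widehat I_n\to I(X;Y)$ in probability for every $(X,Y)$ with $\mathbb E|Y|^a<\infty$.*
2. *$\widehat h_n\to h(Y)$ in probability for every $Y$ with $\mathbb E|Y|^a<\infty$.*
3. *The sequence $n$ satisfies (3).*

*In particular, a single sequence serves the whole class if and only if $a>2$.*

The proof is in Appendix F. The necessity of the lower bound on $n$ rests on the following result, proved in Appendix E. It says that the estimator underfits if many more than $\log m$ points are spread out to a distance much larger than $n$.

**Proposition 5.** *Suppose that $f(y)\ge c(1+|y|)^{-b}$ for some $b>0$. Suppose also that there are powers of two $R\le m$ with $n=o(R)$, and numbers $\Lambda\to\infty$, such that*
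$$f(y)\ge\frac{\Lambda R\log m}{m(1+y^2)}\quad\text{for }|y|\le2R. \tag{12}$$
*Then $\Delta_-\ge\beta-o_P(1)$ for a constant $\beta>0$.*

*Remark 1.* The joint limit can succeed where (1) fails. Let $f$ be the standard lognormal density, let $X$ be uniform on $\{\pm1\}$, and take Stieltjes' densities $f_{\pm1}(y)=f(y)(1\pm\sin(2\pi\log y))$. They have the same moments, so the iterated limit in (1) is zero although $I(X;Y)>0$. By Theorem 2, $\widehat I_n\to I(X;Y)$ for $n=\lceil m^\alpha\rceil$ and every $0<\alpha<1/2$.

*Remark 2.* Each individual law of finite variance has a consistent degree sequence. Take $n=\lceil\varepsilon_m\sqrt{m/\log m}\,\rceil$, where $\varepsilon_m^4=\max\{\mathbb E[Y^2;|Y|>m^{1/4}],1/\log m\}$. The left side of (11) is then $O(\varepsilon_m^2\log m)$, so Propositions 1 and 2 both apply.

*Remark 3.* The upper thresholds come from integrating to infinite signal-to-noise ratio. The truncated estimator $\widehat I_n(\mathcal S|\gamma)$ of [1] restricts (9) to $\sigma\ge\gamma^{-1/2}$. By (10) and Proposition 2, with $\gamma=m$ it is consistent under finite variance whenever $\sqrt{m/\log m}=O(n)$ and $n=o(m/\log^4m)$.

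## Appendix A: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

We use the standard truncation argument of nonparametric regression. Let $\tilde p$ be $p\in\mathcal P_n$ clipped to $[-B,B]$, where $B=2\sqrt{\log m}$. For every real $z$,
$$(z-\tilde p)^2\le(z-p)^2+(|z|-B)_+^2.$$
The superlevel sets of all translates of $\tilde p$ and $\tilde p^2$ are unions of at most $n+1$ intervals. Let $\delta$ be the supremum of $|\widehat\mu(A)-\mu(A)|$ over such unions $A$. This class has VC dimension $2n+2$, so $\mathbb E\delta\le C\sqrt{n/m}$ [10, Sec. 8.3].

Conditioning on $N$ and integrating over level sets gives, for all $\sigma$,
$$\widehat\kappa(\sigma)\le\kappa(\sigma)+(4B+B^2)\delta+\mathbb E(|N|-B)_+^2 .$$
This proves the first claim. For (10), use it when $\sigma\le m$ and use (8) when $\sigma>m$. □

### B. Proof of Lemma 2

The minimizer $p$ in (6) is a projection of $N$, so $\mathbb Ep(\widehat Y+\sigma N)^2\le1$. Thus $q(y)=\mathbb Ep(y+\sigma N)$ belongs to $\mathcal P_n$ and satisfies $|q(y_j)|\le\sqrt m$ for all $j$.

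Now $\widehat\kappa$ is the average over $i$ of $\mathbb E[2Np(y_i+\sigma N)-p(y_i+\sigma N)^2]$. Each term is at most $1$. By Gaussian integration by parts, it is also at most $2\sigma q'(y_i)\le2\sqrt m\,\sigma D_i$. □

### C. Proof of Lemma 3

Put $\varepsilon=\eta_0/\sigma+\eta_1+2Hm^5\sigma$. We may assume $\varepsilon\le1$, so that $m^{5/2}\sigma\le1/2$.

The $k$-th Taylor coefficient of $P$ at $y_i$ is at most $Hm^{2k}$ in modulus, and $\|N^k\|_2\le k^{k/2}\le m^{k/2}$ for $k\le n$. The terms of order $k\ge2$ in $P(y_i+\sigma N)/\sigma$ therefore have total $L^2$ norm at most $2Hm^5\sigma$. Hence $P(y_i+\sigma N)/\sigma$ is within $\varepsilon$ of $N\mathbf 1\{i\in S\}$ in $L^2$. Taking $p=P/\sigma$ in (6) gives $\widehat\kappa\ge|S|/m-2\varepsilon-\varepsilon^2$. □

## Appendix B: Proof of Proposition 1

Let $\psi(x)=\int_0^x\min(1,s)\,ds/s$, which is at most $\min\{x,1+\log_+x\}$. Lemma 2 gives
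$$\int_0^{\sigma_0}\widehat\kappa\,\frac{d\sigma}\sigma\le\frac1m\sum_i\psi(2\sqrt m\,\sigma_0D_i). \tag{13}$$
By (10), it suffices to show that (13) tends to zero for $\sigma_0=m^{-4}$.

Let $g_i=\min_{j\ne i}|y_i-y_j|$, and let $f^*$ be the Hardy–Littlewood maximal function of $f$. Then
$$\Pr\{g_i\le r\mid y_i\}\le2mrf^*(y_i),\qquad\text{so}\qquad \mathbb E[g_i^{-1/2}\mid y_i]\le3\sqrt{mf^*(y_i)}. \tag{14}$$
Moreover, $\mathbb E\log_+f^*(Y)<\infty$. Indeed,
$$f\log_+f^*\le2f\log_+f+2\sqrt{f^*}\,\mathbf 1\{f^*>1\}.$$
The first term is integrable because $h(Y)$ is finite, and the second by the weak $(1,1)$ inequality.

Choose a set $F$ of $n+1$ sample points maximizing the modulus of the Vandermonde determinant (Fekete points). By maximality, its Lagrange polynomials $\ell_k$ are bounded by $1$ on the sample. For $y_i\notin F$, logarithmic differentiation gives $|\ell_k'(y_i)|\le n/g_i$. Thus $2\sqrt mD_i\le m^2/g_i$ for large $m$. Using $\min(1,x)\le\sqrt x$ and (14), the expected contribution of these points to (13) is at most
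$$\int_0^{m^{-4}}\mathbb E\min\Big\{1,3\sqrt{\sigma m^3f^*(Y)}\Big\}\frac{d\sigma}\sigma=2\,\mathbb E\,\psi\Big(3\sqrt{f^*(Y)/m}\Big).$$
This tends to zero by dominated convergence.

It remains to treat the points of $F$. W.h.p., $\max_i|y_i|\le m$ and, by (14), at least $m/2$ points have $g_i>m^{-2}$. Lagrange interpolation at $n+1$ of these gives $D_i\le m^{5n}$ for every $i$. So $F$ contributes $O(n^2\log m/m)=o(1)$ to (13). □

## Appendix C: Proof of Proposition 2

Fix $\sigma>0$ and a real $\omega\ne0$. We construct a complex polynomial $p$, w.h.p. of degree at most $n$, such that
$$\mathbb E\big|p(\widehat Y+\sigma N)-e^{\mathrm i\omega(\widehat Y+\sigma N)}\big|^2=o_P(1). \tag{15}$$
This suffices. Trigonometric polynomials are dense in $L^2(P_{Y+\sigma N})$, so (15) and the law of large numbers give $(\widehat\kappa(\sigma)-\kappa(\sigma))_-\to0$ in probability. Also $\mathbb E(\widehat\kappa-\kappa)_-\le\min\{\kappa,\sigma^{-2}\operatorname{Var}Y\}$. By (8) and dominated convergence, $\mathbb E\Delta_-\to0$.

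Put $d=\lfloor n/2\rfloor$ and $R=d/(4e|\omega|)$. The Taylor polynomial $T$ of $e^{\mathrm i\omega y}$ of degree $d-1$ has error at most $(|y|/4R)^d$ on the real line. Let $p=TQ$, where
$$Q(y)=\prod_{|y_i|>R}\Big(1-\frac{y^2}{y_i^2}\Big)^{k_i},\qquad k_i=\Big\lceil\frac{3n\log(2|y_i|/R)}{\log n}\Big\rceil .$$
By (11), $\sum k_i=o_P(n)$. So w.h.p. $\deg p\le n$ and $|p(y)|\le(1+|y|/R)^n$ for all real $y$.

Suppose that $|y_i|>R$. Keeping the factor that vanishes at $y_i$ gives
$$|p(y_i+\sigma N)|\le(2|y_i|/R)^n\,e^{C|N|}\,(\sigma|N|/R)^{k_i}.$$
Since $\|N^k\|_4\le(2k)^{k/2}$ and $k_i\le n$, the $L^2$ norm of the right side is at most $C(2|y_i|/R)^nn^{-k_i/3}\le C$. These points form an $o_P(1)$ fraction of the sample, so they contribute $o_P(1)$ to (15).

Suppose that $|y_i|\le R$. The event $\sigma|N|>R/3$ contributes $o(1)$, since it has probability at most $e^{-cn^2}$ and $|p(y_i+\sigma N)|\le2^ne^{C|N|}$. Off this event, $y=y_i+\sigma N$ satisfies $|y|\le4R/3$. Then $|Q(y)|\le1$ and
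$$|p(y)-e^{\mathrm i\omega y}|\le3^{-d}+|1-Q(y)|.$$
Finally, $|1-Q(y)|\le ny^2/R^2=o(1)$ for $|y|\le n^{1/4}$, while $|\widehat Y+\sigma N|>n^{1/4}$ has probability $o_P(1)$. This proves (15). □

## Appendix D: Proof of Theorem 1

### A. Discrete Potentials

W.h.p., the sample points and $0$ are $m^{-3}$-separated, and every interval $A$ satisfies
$$|m\widehat\mu(A)-m\mu(A)|\le C\big(\sqrt{m\mu(A)\log m}+\log m\big). \tag{16}$$
The first fact is a union bound. The second is Bernstein's inequality with a union bound over intervals whose endpoints are quantiles of orders $j/m$. We work on this event.

Let $w_1,\dots,w_k$ be distinct sample points. Let $\nu$ be a measure on $[0,1]$ with mass $k$ and density $O(m)$. If the distribution functions of $\nu$ and $\sum_l\delta_{w_l}$ differ by at most $\Gamma\ge1$, then uniformly for $y\in[0,1]$,
$${\sum_l}'\log|y-w_l|=\int\log|y-t|\,d\nu(t)+O(\Gamma\log m). \tag{17}$$
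The prime omits a point nearest to $y$. To see this, replace the kernel by $\log\max(|y-t|,m^{-3}/2)$. This changes each side by $O(\log m)$. The new kernel has total variation $O(\log m)$ in $t$, so integration by parts gives (17).

### B. Proof of Proposition 3

Put $r_s=\sqrt{1-s^2/\rho^2}$ and $\xi=2y-1$. Let $\omega_s$ be the arcsine law on $\{y\,;\,|\xi|\le r_s\}$, and let $\nu=\int_0^{n+1}\omega_s\,ds$. This is the constrained equilibrium measure of [8]. Its density is
$$\frac{2\rho}\pi\arcsin\min\Big\{1,\frac{n+1}{\rho\sqrt{1-\xi^2}}\Big\}\le\min\Big\{\rho,\frac{n+1}{\sqrt{1-\xi^2}}\Big\}.$$
For large $m$, this is at most $0.995\,mf(y)$. Near the endpoints this follows from continuity of $f$, and elsewhere from $n=o(m)$.

By the formula for the potential of an arcsine law, $\int\log|y-t|\,d\nu(t)=v_0+V(y)$, where $v_0$ does not depend on $y$ and
$$V(y)=\int_0^{n+1}\operatorname{arcosh}\max\{1,|\xi|/r_s\}\,ds.$$
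Since $\operatorname{arcosh}(1/r_s)=\operatorname{artanh}(s/\rho)$, we have $0\le V\le(1+o(1))n^2/(2\rho)$. Also $V(y)=0$ when $\min(y,1-y)>n^2/\rho^2$.

Partition $[0,1]$ into intervals whose $\nu$-masses are integers between $\log^2m$ and $3\log^2m$. By (16), each interval contains at least that many sample points. Select exactly that many from each. This gives nodes $w_0,\dots,w_n$ satisfying (17) with $\Gamma=3\log^2m$. Hence
$$\prod_{l\ne k}|w_k-w_l|\ge e^{v_0-C\log^3m}.$$
By (17) and separation, any product of $n-1$ of the factors $|y-w_l|$ is at most $2m^3e^{v_0+V(y)+C\log^3m}$. The Lagrange polynomials therefore satisfy $\sum_k|\ell_k'(y)|\le e^{V(y)+C\log^3m}$. At $y=y_i$, this bounds $D_i$. □

### C. Proof of Proposition 4

Order the sample as $y_1<y_2<\cdots$, and put $\lambda=mf(0)$. For a fixed $\theta\in(0,1)$, let $d=\lfloor\theta n\rfloor$ and $L=\lfloor d^2/(3\lambda)\rfloor$. Then $L\sim\theta^2K/3$, $L\ge cm^{1/3}$, and $L=o(d)$.

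The Chebyshev polynomial $T_d(1-2y)=\prod_{l\le d}(1-y/z_l)$ has zeros $z_l=\sin^2((2l-1)\pi/4d)$. As in [9], we move the first $L$ zeros onto the sample:
$$W(y)=\prod_{l\le L}\Big(1-\frac y{y_l}\Big)\prod_{L<l\le d}\Big(1-\frac y{z_l}\Big). \tag{18}$$

**Lemma 4.** *For each $\varepsilon>0$ there is $\tau>0$ such that, w.h.p.,*

1. *$|W(y_i)|\le e^{-L}$ for all $i$,*
2. *$\max_{[0,1]}|W|\le e^{o(K)}$,*
3. *$|W'(y_j)|\ge e^{-\varepsilon K}$ for all $j\le\tau K$.*

*Proof.* Define $b$ by $m\mu([0,b])=L$. Then $y_L\sim b\sim L/\lambda$. Let $\phi(x)=\int_0^1\log|x-t|\,dt$. This function is continuous, and $\phi\le\phi(0)=-1$ on $[0,1]$.

Apply (17) with $\nu=m\mu|_{[0,b]}$ and $\Gamma=O(\sqrt{L\log m})$. By continuity of $f$ at $0$,
$${\sum_{l\le L}}'\log|y-y_l|=L\log b+L\phi(y/b)+o(K),\qquad 0\le y\le y_L. \tag{19}$$
In particular, $\sum_{l\le L}\log y_l=L\log b-L+o(K)$.

For $l\le L$, we have $z_l\le(\pi l/2d)^2\le(\pi^2/12)\,l/\lambda$. It follows that w.h.p. $z_l<y_l$ for all $l\le L$. Indeed, for $l\ge\log^2m$, (16) gives $y_l\sim l/\lambda$ uniformly. For smaller $l$, we have $z_l=o(1/m)$ uniformly, so w.h.p. $z_l<y_1$. Comparing (18) with $T_d$ and using Stirling's formula, we obtain on $[y_L,1]$
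$$|W(y)|\le\prod_{l\le L}\frac{z_l}{y_l}\le\exp\Big(L\log\frac{\pi^2}{12}-L+o(K)\Big)\le e^{-L}.$$
Since $W$ vanishes at $y_1,\dots,y_L$, this proves 1).

On $[0,y_L]$, the first product in (18) has modulus at most $e^{o(K)}$ by (19). The second has modulus at most $1$, because $z_{L+1}\sim(\pi^2/12)b$ exceeds $y_L/2$. This proves 2).

Finally, $z_l\ge((2l-1)/2d)^2$ gives $\sum_{l>L}1/z_l\le d^2/L\sim3\lambda$. For small $\tau$ and $j\le\tau K$, we have $y_j\le2\tau K/\lambda\le z_{L+1}/2$. So by (19),
$$\log|W'(y_j)|\ge L\big(\phi(y_j/b)+1\big)-2y_jd^2/L-o(K).$$
This exceeds $-\varepsilon K$ if $\tau$ is small enough. □

Let $W$ and $\widetilde W$ correspond to $\theta=0.9$ and $\theta=0.1$, so that $L\sim0.27K$ and $\widetilde L\sim K/300$. Take $\varepsilon=0.001$, and choose $\tau<1/300$ valid for both polynomials. Set $S=\{j\,;\,j\le\tau K\}$ and
$$P(y)=\sum_{j\in S}\frac{W(y)\widetilde W(y)}{(y-y_j)\,W'(y_j)\,\widetilde W'(y_j)}\in\mathcal P_n.$$
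Then $P(y_j)=0$ and $P'(y_j)=1$ for $j\in S$.

Markov's inequality states that $\max_{[0,1]}|q'|\le2n^2\max_{[0,1]}|q|$ for $q\in\mathcal P_n$. Together with Lemma 4, it shows that at every sample point
$$|W\widetilde W|\le e^{-L-\widetilde L},\qquad|(W\widetilde W)'|\le e^{-\widetilde L+o(K)}.$$
By separation, Lemma 3 therefore applies with $\eta_0=e^{-0.27K}$ and $\eta_1=e^{-0.001K}$.

For the constant $H$, note that $|W(y)/(y-y_j)|\le\max_{[0,1]}|W'|$ on $[0,1]$, so $|P|\le e^{0.002K+o(K)}$ there. Taylor's formula and repeated use of Markov's inequality extend this bound to distance $m^{-2}$, at the cost of a factor $e^2$. So we may take $H=e^{0.003K}$.

For $\sigma\in J$, the error term in Lemma 3 is now $o(1/m)$. Hence $\widehat\kappa(\sigma)\ge\tau K/(2m)$. □

### D. Completion of the Proof

Errors of size $o_P(n^4/m^3)$ can be absorbed into the constants. By Proposition 2, $\Delta_-=o_P(1)$ for the pooled sample and for each class.

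*Upper bounds.* If $n<m^{1/3}$, Proposition 1 applies. Otherwise, take $\sigma_0=\exp(-\log^4m)$. The right side of (10) is $o_P(1+n^4/m^3)$. By (16), the indicator in Proposition 3 is nonzero for at most $C(n^2/m+\log m)$ points. Since $\psi(xe^v)\le x+v$ for $v\ge0$, (13) is w.h.p. at most $Cn^4/m^3+o(1)$. Thus $\Delta_+\le Cn^4/m^3+o_P(1)$, and the same holds for each class. Both upper bounds follow from (5) and (7).

*Lower bound for entropy.* If $n<m^{2/3}$, then $n^4/m^3\to0$ and $\Delta_+\ge0$ suffices. Otherwise, Proposition 4 and (8) give $\Delta_+\ge cK^2/m-o(1)$ w.h.p.

*Lower bound for mutual information.* For fixed $\delta\in(0,1)$, Lemma 1 for the pooled sample and Proposition 2 for the classes give
$$\int_\delta^{1/\delta}\widehat\iota\,\frac{d\sigma}\sigma\ge\int_\delta^{1/\delta}\iota\,\frac{d\sigma}\sigma-o_P(1+n^4/m^3). \tag{20}$$
The integral on the right tends to $I(X;Y)$ as $\delta\to0$. Since $\widehat\iota\ge0$, this settles the case $n<m^{2/3}$.

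Now let $n\ge m^{2/3}$. By reflection, assume that $f(0)\le f(1)$. Some class $x$ has $P_X(x)f_x(0)\le f(0)/2$. Apply Proposition 4 to this class, with
$$K=\frac{n^2}{m_xf_x(0)}\ge(2-o_P(1))\frac{n^2}{mf(0)}.$$
For the pooled sample, Proposition 3 gives $\max_i\log D_i\le0.255K$ w.h.p. By Lemma 2, $\int_J\widehat\kappa\,d\sigma/\sigma\le2\sqrt m\,e^{-0.005K}\to0$. Consequently, w.h.p.,
$$\int_J\widehat\iota\,\frac{d\sigma}\sigma\ge\frac{m_x}m\int_J\widehat\kappa_x\frac{d\sigma}\sigma-o(1)\ge c\,\frac{n^4}{m^3}-o(1).$$
Eventually $J\subset(0,\delta)$. Adding (20) and letting $\delta\to0$ completes the proof. □

## Appendix E: Proof of Proposition 5

We show that the optimal polynomials can converge only to polynomials of bounded degree. The self-bounding step is in the spirit of Benedicks' estimates for harmonic functions in slit domains [11].

Let $\sigma\in[1,2]$, and let $p$ be the minimizer in (6). All events and constants below are independent of $\sigma$. Since $\mathbb Ep(\widehat Y+\sigma N)^2\le1$, we have $\int_{y_i-1}^{y_i+1}p^2\le Cm$. Expansion in Legendre polynomials gives $|p|\le Cn\sqrt m\le m^2$ on each interval $[y_i-1,y_i+1]$. So the subharmonic function $u=\log_+(|p|/m^2)$ vanishes on these intervals. Put
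$$M(r)=\max_{|z|\le r}u(z),\qquad A=\int_{\mathbb R}\frac{u(x)}{1+x^2}\,dx<\infty.$$

### A. Averages on the Real Line

For $r=1,2,4,\dots,R$, define
$$\rho_r(x)=\frac1{2m}\sum_{|y_i|\le2r}\frac{\mathbf 1\{|rx-y_i|\le1\}}{f(y_i)},\qquad\varepsilon_r=\|\rho_r-\mathbb E\rho_r\|_{H^{-1/2}(\mathbb R)}.$$
Then $\mathbb E\rho_r=1$ on $[-1,1]$. By (12), the variance of the Fourier transform of $\rho_r$ at frequency $\xi$ is at most
$$\frac{\min(1,r^2/\xi^2)}{mr^2}\int_{-2r}^{2r}\frac{dy}{f(y)}\le\frac{20r}{\Lambda R\log m}\min(1,r^2/\xi^2).$$
Integrating against $(1+\xi^2)^{-1/2}$ and using $r\le m$ gives $\mathbb E\varepsilon_r^2\le Cr/(\Lambda R)$. Hence $\sum_r\varepsilon_r=o_P(1)$.

Let $\chi\ge0$ be a fixed smooth function, equal to $1$ on the unit disc and supported in $|z|<2$. Put $u_r(z)=u(rz)$. Subharmonicity gives $\int\nabla u_r\cdot\nabla(\chi^2u_r)\le0$, that is, $\|\nabla(\chi u_r)\|_2\le\|u_r\nabla\chi\|_2$. Thus $\|\chi u_r\|_{H^1(\mathbb R^2)}\le CM(2r)$.

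Since $u_r\rho_r=0$ on the real line, the trace inequality $H^1(\mathbb R^2)\to H^{1/2}(\mathbb R)$ yields
$$\frac1r\int_{-r}^ru\le\int_{\mathbb R}\chi u_r\,(\mathbb E\rho_r-\rho_r)\le C\varepsilon_rM(2r). \tag{21}$$

### B. Growth in the Plane

For any polynomial $q$, the function $\log_+|q|$ is bounded in each half-plane by the Poisson integral of its boundary values. Averaging over discs of radius $r$ gives
$$\max_{|z|\le r}\log_+|q(z)|\le Cr\int_{\mathbb R}\frac{\log_+|q(x)|}{r^2+x^2}\,dx, \tag{22}$$
with an absolute constant. In particular, $M(r)\le CrA$ for $r\ge1$.

Next, $\frac12\int_{-1}^1\log|x-\zeta|\,dx\ge\log(2+|\zeta|)-C$ for all $\zeta\in\mathbb C$. Applying this to the linear factors of $p(Rz)$ gives
$$M(2R)\le\frac1{2R}\int_{-R}^Ru+Cn.$$
By (21), w.h.p. $M(2R)\le Cn$. The maximum principle for $p(z)/z^n$ then gives $u(x)\le Cn+n\log(|x|/R)$ for $|x|\ge R$.

Splitting the integral defining $A$ dyadically and using (21), we obtain
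$$A\le C\sum_r\varepsilon_r\frac{M(2r)}r+\frac{Cn}R\le CA\sum_r\varepsilon_r+\frac{Cn}R.$$
Therefore, w.h.p., $A\le Cn/R=o(1)$.

### C. Passing to the Limit

Let $T=\log^2m$. W.h.p., each interval $[j,j+1]$ with $j\in\mathbb Z$ and $|j|\le T+1$ contains at least half its expected number of points. The density of $\widehat Y+\sigma N$ is then at least $c(1+|x|)^{-b}$ on $[-T,T]$, so
$$\int_{-T}^Tp(x)^2(1+|x|)^{-b}\,dx\le C.$$
On $[-T,T]$, use $\log_+|p|\le p^2(1+|x|)^{-b}+b\log(1+|x|)$. Outside it, use $\log_+|p|\le u+2\log m$. Then (22) gives
$$\max_{|z|\le r}\log_+|p(z)|\le C\log(2r)+Cr\Big(\frac nR+\frac1{\log m}\Big),\qquad r\ge1. \tag{23}$$

Consider any sequence of samples along which (23) holds and $\widehat\mu\to\mu$ weakly. By the theorems of Montel and Liouville, every subsequence of the minimizers has a further subsequence converging locally uniformly to a polynomial of degree at most $C$. Lower semicontinuity of the squared error gives
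$$\limsup\widehat\kappa(\sigma)\le\kappa_*(\sigma):=1-\min_{\deg q\le C}\mathbb E\big(N-q(Y+\sigma N)\big)^2.$$
The minimum is attained, since the competitors with finite error form a finite-dimensional space.

If $\kappa_*(\sigma)=\kappa(\sigma)$, then $\mathbb E[N|Y+\sigma N=z]=-\sigma(\log g)'(z)$ is a polynomial, where $g$ is the density of $Y+\sigma N$. This is impossible, because $g$ is integrable and $g(z)\ge c(1+|z|)^{-b}$. Fatou's lemma now proves the proposition with $\beta=\int_1^2(\kappa-\kappa_*)\,d\sigma/\sigma>0$. □

## Appendix F: Proof of Theorem 2

### A. Sufficiency

Since $\log_+x\le x^a\mathbf 1\{x>1\}$, the first condition in (3) gives
$$m\,\mathbb E\log_+(s|Y|/n)=o(m/n^a)=o(\log n).$$
So Proposition 2 applies. The second condition is the hypothesis of Proposition 1. Thus $\widehat h_n$ is consistent for the pooled sample and for each class, and so is $\widehat I_n$ by (5).

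### B. Too Few Moments

Suppose that the first condition in (3) fails. Choose a subsequence $(m_k,n_k)$ with $n_k^a\log m_k/m_k\le4^{-ak}$. Let $R_k$ be the power of two in $[2^kn_k,2^{k+1}n_k)$, and let $f$ be proportional to
$$(1+|y|)^{-a-2}+\sum_k\frac{kR_k\log m_k}{m_k}\,\frac{\mathbf 1\{|y|\le2R_k\}}{1+y^2}.$$
The supremum, the mass, and the $a$-th absolute moment of the $k$-th summand are all $O(k2^{-ak})$. So $f$ is bounded, $\mathbb E|Y|^a<\infty$, and $h(Y)$ is finite.

Along the subsequence, Proposition 5 applies. Proposition 1 also applies, since $a\ge2$. Hence $\widehat h_n\ge h(Y)+\beta-o_P(1)$.

For mutual information, assume first that $n_k\to\infty$. Take $X=\mathbf 1\{|Y|>B\}$ and put $\pi_1=P_X(1)$. Apply Proposition 2 to the bounded class, and use $h_n\le h_1$ for the other. This gives
$$\widehat I_n\ge I(X;Y)+\beta-\pi_1\Big(\tfrac12\log(2\pi e\operatorname{Var}Y_1)-h(Y_1)\Big)-o_P(1).$$
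We have $\operatorname{Var}Y_1\le\mathbb EY^2/\pi_1$ and $\pi_1h(Y_1)=\pi_1\log\pi_1-\int_{|y|>B}f\log f$. So the term containing $\pi_1$ is below $\beta/2$ for large $B$, and $\widehat I_n$ is inconsistent.

Otherwise, $n$ is constant along a further subsequence. Take two distinct bounded class densities on $[0,1]$ with the same first $2n$ moments. By the fixed-degree convergence in [1, Thm. 5], $\widehat I_n$ tends to its population value, which is $0<I(X;Y)$.

### C. Too Many Moments

Suppose that $n_k^2\log m_k/m_k\ge c$ along a subsequence. Assume first that $\varepsilon_k:=n_k/m_k\to0$, and put $R_k=\varepsilon_k^{-1/(2a)}$. Thin the subsequence so that
$$\sum_k\sqrt{\varepsilon_k}\le\frac1{20},\qquad2R_{k-1}\le\sqrt{R_k},\qquad m_k\sum_{l>k}\varepsilon_l\to0.$$
For $\theta\le20$, let $\mu_\theta$ spread mass $\theta\varepsilon_k$ uniformly on each block $[R_k,2R_k]$, and the remaining mass uniformly on $[0,1]$. It has a bounded density and a finite $a$-th moment.

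For entropy, take $Y\sim\mu_{1/8}$ and consider the whole sample. For mutual information, take $Y\sim\mu_{20}$ and an independent binary $X$ with $P_X(0)=1/160$, and consider class $0$. We drop the index $k$. In either case, the sample under consideration has $K=(1+o_P(1))n/8$ points in the block $[R,2R]$, and w.h.p. all its other points lie in $[0,\sqrt R]$.

Let $S$ index those block points $y_j$ for which
$$\prod_{l\ne j}|y_j-y_l|\ge(e^{-30}R)^{K-1},$$
where the product runs over the other $K-1$ block points. The variables $\log(R/|y_j-y_l|)$ are nonnegative with mean $3/2$. Two applications of Markov's probability inequality give $|S|\ge K/2$ with probability at least $0.9$.

Let $\ell_j$ be the Lagrange polynomials of the $K$ block points, and set
$$P(y)=\sum_{j\in S}(y/y_j)^{\lfloor n/2\rfloor}(y-y_j)\,\ell_j(y)^2.$$
W.h.p. $P\in\mathcal P_n$. It has value $0$ and slope $1$ at the points indexed by $S$, and double zeros at the other block points. Since $R\le m=e^{o(n)}$, we have
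$$|P(z)|\le e^{Cn}\ \text{ for }|z|\le3R,\qquad|P(z)|\le e^{Cn}R^{-n/4}\ \text{ for }|z|\le2\sqrt R.$$
By Cauchy's estimate, Lemma 3 applies with $H=e^{Cn}$ and $\eta_0=\eta_1=e^{Cn}R^{-n/4}$. As $R\to\infty$, its error term is $o(1/m)$ on $J'=[R^{-n/5},R^{-n/10}]$.

Thus, with probability at least $0.9-o(1)$, the integral of $\widehat\kappa$ (respectively, of $\frac{m_0}m\widehat\kappa_0$) over $J'$ against $d\sigma/\sigma$ is at least
$$\frac n{17m}\cdot\frac n{10}\log R=\frac{n^2\log(m/n)}{340\,a\,m}. \tag{24}$$
This is bounded away from zero, as one sees by treating $n\le m^{2/3}$ and $n>m^{2/3}$ separately. For entropy, $\Delta_-=o_P(1)$ as in part A. So (7), (8), and (24) prove inconsistency.

For mutual information, we must also bound the pooled term in (9). Split $[R,2R]$ into $4n$ equal cells. Each is missed by the pooled sample with probability at most $e^{-5}$. So, with probability at least $1-2e^{-5}$, more than $2n$ cells are occupied. Taking every other occupied cell gives $n+1$ sample points with gaps at least $R/(4n)$.

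Within distance $1$ of $[0,2R]$, the moduli of their Lagrange polynomials sum to at most
$$\sum_{j=0}^n\frac{(12n)^n}{j!\,(n-j)!}\le(24e)^n.$$
W.h.p. the pooled sample lies in $[0,2R]$, so Cauchy's estimate gives $D_i\le(24e)^n$ for all $i$. By Lemma 2, $\int_{J'}\widehat\kappa\,d\sigma/\sigma\to0$. By (9) and (24), $\widehat I_n$ stays bounded away from $I(X;Y)=0$ with probability at least $1/2$.

It remains to treat $n_k\ge cm_k$. For large $m$ in this subsequence, $\widehat h_n\le\widehat h_{\lceil\sqrt m\rceil}$. The entropy counterexample for degree $\lceil\sqrt m\rceil$ therefore still applies. For mutual information, take $Y$ uniform on $[0,1]$ and $X=\mathbf 1\{Y<\min(c,1)/2\}$. W.h.p. class $1$ is discarded, so $\widehat I_n=0<I(X;Y)$. □

## References

[1] W. Alghamdi and F. P. Calmon, "Mutual Information as a Function of Moments," in *Proc. IEEE ISIT*, 2019.

[2] W. Alghamdi and F. P. Calmon, "Measuring Information from Moments," arXiv:2109.00649, 2021.

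[3] D. Guo, S. Shamai, and S. Verdú, "Mutual Information and Minimum Mean-Square Error in Gaussian Channels," *IEEE Trans. Information Theory*, vol. 51, pp. 1261–1282, 2005.

[4] A. Cohen, M. A. Davenport, and D. Leviatan, "On the Stability and Accuracy of Least Squares Approximations," *Found. Comput. Math.*, vol. 13, pp. 819–834, 2013.

[5] Z. Xu and X. Zhang, "Stability of Least Squares Approximation under Random Sampling," arXiv:2407.10221, 2024.

[6] D. Coppersmith and T. J. Rivlin, "The Growth of Polynomials Bounded at Equally Spaced Points," *SIAM J. Math. Anal.*, vol. 23, pp. 970–983, 1992.

[7] E. A. Rakhmanov, "Bounds for Polynomials with a Unit Discrete Norm," *Ann. of Math.*, vol. 165, pp. 55–88, 2007.

[8] E. A. Rakhmanov, "Equilibrium Measure and the Distribution of Zeros of the Extremal Polynomials of a Discrete Variable," *Sb. Math.*, vol. 187, pp. 1213–1228, 1996.

[9] B. Adcock, R. B. Platte, and A. Shadrin, "Optimal Sampling Rates for Approximating Analytic Functions from Pointwise Samples," arXiv:1610.04769, 2016.

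[10] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] M. Benedicks, "Positive Harmonic Functions Vanishing on the Boundary of Certain Domains in $\mathbb R^n$," *Ark. Mat.*, vol. 18, pp. 53–72, 1980.
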